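\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}
\newcommand{\amin}{a_{\min}}
\newcommand{\amax}{a_{\max}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diiv}{div}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Contrast-independent estimates of sharp order $H^2\ln(1/H)$ for
multiscale optimal control with piecewise constant controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chen, Zeng, Liu and Zhang discretized convex elliptic control problems with
rough coefficients by generalized rough polyharmonic splines (GRPS) and
piecewise constant controls. They proved an $O(H)$ error bound whose constant
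depends on the contrast of the coefficient. We study the same scheme for
distributed controls whose cost and constraints do not depend on the position,
and prove two bounds of order $H^2\ln(1/H)$ with constants independent of the
upper ellipticity bound. The first covers a class of strongly convex problems
that includes box constrained tracking. It controls the state, the co-state and
a postprocessed control in $L^2$, and for $H^1$ data it controls the state and
co-state in the energy norm. Nothing is assumed about the active set. The second
bounds the error in the optimal cost without convexity or differentiability: the
state cost is Lipschitz on bounded sets, and the control takes values in any
compact set, for example $\{0,1\}$. A two-phase medium shows that the logarithm
cannot be removed from either bound. The basis may be global or localized, but
the patch size needed for localization may depend on the contrast.
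\end{abstract}

\section{Introduction}
Let $\Omega\subset\R^d$, $d=2,3$, be a bounded Lipschitz polyhedron, not
necessarily convex, and let $\Omega_U\subset\Omega$ be a polyhedral subdomain.
The subject of this paper is the optimal control problem
\begin{equation}\label{eq:ocp}
\inf_{u\in K}\ g(y)+h(u)\quad\text{subject to}\quad
\left\{\begin{aligned}
-\diiv(a(x)\nabla y)&=f+Bu&&\text{in }\Omega,\\
y&=0&&\text{on }\partial\Omega.
\end{aligned}\right.
\end{equation}
The state lies in $V=H^1_0(\Omega)$, the control lies in $U=L^2(\Omega_U)$, and
$f\in L^2(\Omega)$. The operator $B$ is extension by zero. The control cost and
the admissible set are determined by a nonempty closed set $W\subset\R$ and a
function $\varphi:W\to\R$:
\[
h(u)=\int_{\Omega_U}\varphi(u),\qquad K=\{u\in U:\ u(x)\in W\text{ a.e.}\}.
\]
We always assume (A1), together with one of (A2) and (A3).

\medskip
(A1) The matrix $a(x)$ is symmetric and measurable, and
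$\amin|\xi|^2\le\xi^Ta(x)\xi\le\amax|\xi|^2$ with $0<\amin\le\amax<\infty$.
The contrast $\amax/\amin$ may be arbitrarily large.

\medskip
(A2) \emph{The convex case.} The functional $g$ is convex on $L^2(\Omega)$ and
has an $L_g$-Lipschitz derivative $g'$. The set $W$ is an interval, $\varphi$ is
continuous, and $\varphi(r)-M_hr^2/2$ is convex for some $M_h>0$. The
$M_h^{-1}$-Lipschitz function
\[
F(s)=\argmin_{r\in W}\ \{\varphi(r)+sr\}
\]
has a derivative of bounded variation on $\R$. Under (A2) we also admit the set
$K=\{u\in U:\int_{\Omega_U}u\ge0\}$, with $\varphi(r)=M_hr^2/2$.

\medskip
(A3) \emph{The general case.} The functional $g$ is Lipschitz on bounded subsets
of $L^2(\Omega)$, $W\subset[-m,m]$, and $\varphi$ is bounded and lower
semicontinuous.

\medskip
If $\varphi(r)=M_hr^2/2+\lambda|r|$ with $\lambda\ge0$, then $F$ is piecewise
linear for every interval $W$. So (A2) covers quadratic and sparse costs with
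box or sign constraints. Assumption (A3) covers on/off and integer controls,
fixed charges for using the control, and nonsmooth or nonconvex state costs.

For coefficients without scale separation, accurate coarse spaces are provided
by the localized orthogonal decomposition (LOD) \cite{MP}, by rough polyharmonic
splines \cite{OZB}, and by their generalizations \cite{Owhadi,Maier}. Chen,
Zeng, Liu and Zhang \cite{CZLZ} combined such spaces with piecewise constant
controls and proved first-order convergence for uniformly convex problems.
Brenner, Garay and Sung \cite{BGS1,BGS2} showed that LOD methods for control
problems perform like standard finite elements do for smooth problems. Spectral
multiscale spaces were applied to control problems in \cite{AC}. For the state
equation alone, it is known that the accuracy of the global GRPS space does not
depend on $\amax$ \cite{Owhadi}.

For smooth coefficients, Meyer and R\"osch \cite{MR} found that piecewise
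constant controls give second-order accuracy after postprocessing. Their
argument needs a Lipschitz co-state in $H^2$, and it assumes that the cells
meeting the boundary of the active set have total measure $O(H)$; see also
\cite{BMV}. Neither property can be expected in a rough medium. Variational
discretization \cite{Hinze} avoids the assumption, but in a multiscale method it
evaluates the control on the fine scale in every iteration. Estimates without a
strongly convex control cost are given in \cite{Jork} for Lipschitz
coefficients. For integer controls the standard tool is sum-up rounding
\cite{SBD,MK}, a first-order device that matches local averages. Higher order
one-bit schemes are known for bandlimited signals on uniform grids whose
amplitude stays away from the bounds \cite{DD}.

The aim of this work is to determine the accuracy of the scheme of \cite{CZLZ}
at arbitrary contrast. Let $\eta=H^2\ln(1/H)$, and let the GRPS basis be global
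or localized to the accuracy \eqref{eq:loc}. We prove the following, with
constants independent of $\amax$.
\begin{itemize}
\item Under (A2), the state, the co-state and the postprocessed control have
$L^2$ error $O(\eta)$. If $f$ and $g'(y)$ belong to $H^1$, the state and the
co-state also have energy error $O(\eta)$ (Theorem \ref{thm:convex}).
\item Under (A3), the optimal cost is approximated to $O(\eta)$, uniformly in
$\varphi$ and in $W\subset[-m,m]$ (Theorem \ref{thm:general}). The reason is
that every reachable state can be reproduced within $O(\eta)$ in $L^2$ by a
$W$-valued piecewise constant control that costs no more.
\item Both orders are attained by scalar coefficients with two values, on
uniform meshes (Theorem \ref{thm:sharp}).
\end{itemize}
The formulation in \cite{CZLZ} allows more general $B$, $h$ and $K$, which we do
not treat. Our setting contains the three admissible sets listed there and the
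problem solved in its experiments.

Several ideas are borrowed. The comparison control and the postprocessing follow
\cite{MR}. The level set bound \eqref{eq:flux} is a weighted form of the
truncation estimate for equations with measure data \cite{BG}. Rounding by
repeated passage to a vertex goes back to \cite{BF,BaGr}, and freezing the
leading eigendirections is used in discrepancy theory \cite{Larsen}. To our
knowledge, the averaging estimate of Lemma \ref{lem:gap}, the rounding estimate
of Lemma \ref{lem:round} and the example of \S\ref{sec:example} are new.

We describe the discrete problem in \S\ref{sec:form}. In \S\ref{sec:grps} we
recall the GRPS space and prove the averaging estimates. The error analysis is
in \S\ref{sec:conv}, the example is in \S\ref{sec:example}, and
\S\ref{sec:concl} lists what remains open.

\subsubsection*{Notation}
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm on
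$\Omega$ or $\Omega_U$, and $(\cdot,\cdot)_U$ when we wish to stress the latter
domain. Further, $\|\cdot\|_D$ is the norm of $L^2(D)$, $\|\cdot\|_1$ is the
norm of $H^1(\Omega)$, and $r^\pm=\max\{\pm r,0\}$. Functions in $V$ are
extended by zero to $\R^d$. Throughout,
\[
0<H\le\tfrac12,\qquad \ell=\ln(1/H),\qquad \eta=H^2\ell .
\]
Positive constants $C,c$ depend on $\Omega$, on $\amin$, and on the data named
in each statement. They never depend on $\amax$ or $H$.

\section{Formulation of the Optimal Control Problem}\label{sec:form}
Let $a(z,w)=\int_\Omega a\nabla z\cdot\nabla w$ and $\|z\|_a=a(z,z)^{1/2}$. For
$\rho\in L^2(\Omega)$ define $S\rho\in V$ by $a(S\rho,w)=(\rho,w)$ for all
$w\in V$. Let $S_H\rho$ be its Galerkin approximation in the space $V_H$ of
\S\ref{sec:space}. Then
\begin{equation}\label{eq:stab}
\|w\|_1\le C\|w\|_a\quad(w\in V),\qquad
\|S_H\rho\|_a\le\|S\rho\|_a=\sup_{\|w\|_a=1}(\rho,w)\le C\|\rho\|.
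\end{equation}

The control mesh $\T_U$ is any finite partition of $\Omega_U$ into measurable
cells of positive measure and diameter at most $H$. Let $U_H$ be the space of
cellwise constant functions, let $\Pi$ be the cellwise average, and put
$K_H=K\cap U_H$. The continuous and discrete costs are
\[
J(v)=g(S(f+Bv))+h(v),\qquad J_H(v)=g(S_H(f+Bv))+h(v).
\]
The scheme of \cite{CZLZ} is
\begin{equation}\label{eq:scheme}
u_H\in\argmin_{v\in K_H}J_H(v),\qquad y_H=S_H(f+Bu_H),\qquad p_H=S_Hg'(y_H),
\end{equation}
where $p_H$ is defined when $g$ is differentiable. A minimizer exists by strong
convexity under (A2), and by compactness under (A3).

Suppose that (A2) holds. Then $J$ has a unique minimizer $u$ in $K$, with state
$y=S(f+Bu)$ and co-state $p=Sg'(y)$. The map
\[
\mathcal F(z)=\argmin_{v\in K}\ \{h(v)+(z,v)_U\}
\]
is $M_h^{-1}$-Lipschitz on $U$. The optimality conditions state that
$u=\mathcal F(p)$, and that $u_H$ minimizes $h+(p_H,\cdot)_U$ over $K_H$. The
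\emph{postprocessed control} is $\hat u_H=\mathcal F(p_H)\in K$. Pointwise
minimization gives
\begin{equation}\label{eq:pointwise}
\mathcal F(p)=F(p),\qquad \mathcal F(\Pi p)=F(\Pi p).
\end{equation}
For the constraint $\int u\ge0$, these identities hold with
$F(s)=(\bar p^{\,+}-s)/M_h$, where $\bar p$ is the common mean of $p$ and
$\Pi p$ over $\Omega_U$.

The main theorem of \cite{CZLZ} (Theorem 4.1 there) assumes that $g$ and $h$ are
uniformly convex with Lipschitz derivatives, and that $u\in H^1(\Omega_U)$. For
small $H$ it gives
\begin{equation}\label{eq:old}
\|y-y_H\|_1+\|p-p_H\|_1+\|u-u_H\|=O(H),
\end{equation}
with a constant that involves $\amax$.

\section{Numerical Homogenization and Cell Averages}\label{sec:grps}
\subsection{The GRPS space}\label{sec:space}
Let $\{\tau_i\}$ be a triangulation of $\Omega$ with diameters at most $H$, such
that $\Omega_U$ is a union of elements. Let $\Pi_\Omega$ be the elementwise
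average. The global basis function $\phi_i$ minimizes $\|\phi\|_a$ over
$\phi\in V$ subject to $\int_{\tau_j}\phi=\delta_{ij}$ for all $j$. We take
$V_H=\operatorname{span}\{\phi_i^{\rm loc}\}$, where $\phi_i^{\rm loc}\in V$ and
\begin{equation}\label{eq:loc}
\|\phi_i-\phi_i^{\rm loc}\|_a\le H^2\qquad\text{for all }i.
\end{equation}
The global basis itself is allowed. On shape regular quasi-uniform meshes, the
exponential decay proved in \cite[\S3]{Owhadi} gives \eqref{eq:loc} for
minimizers on patches of radius $O(H\ln(1/H))$. The constant in this radius
depends on the contrast. Only \eqref{eq:loc} is used below. The next lemma is
essentially known \cite{Owhadi,Maier}; we prove it to track the constants.

\begin{lem}\label{lem:grps}
For every $\rho\in L^2(\Omega)$,
\begin{align}
\|(S-S_H)\rho\|_a&\le C\big(H\|\rho-\Pi_\Omega\rho\|+H^2\|\rho\|\big),
\label{eq:V2}\\
\|(S-S_H)\rho\|+H\|(S-S_H)\rho\|_a&\le CH^2\|\rho\|.\label{eq:V1}
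\end{align}
\end{lem}

\begin{proof}
The $\phi_i$ form a basis of the $a$-orthogonal complement of
$V\cap\ker\Pi_\Omega$. This complement contains $z=S\Pi_\Omega\rho$, so
$z=\sum_i(\int_{\tau_i}z)\phi_i$. By \eqref{eq:loc}, the energy distance from
$z$ to $V_H$ is at most $H^2\int_\Omega|z|\le CH^2\|\rho\|$. Poincar\'e's
inequality on the convex elements gives, for $w\in V$,
\[
a(S\rho-z,w)=(\rho-\Pi_\Omega\rho,w-\Pi_\Omega w)
\le CH\|\rho-\Pi_\Omega\rho\|\,\|w\|_a .
\]
Galerkin optimality now yields \eqref{eq:V2}. The identity
$((S-S_H)\rho,\sigma)=a((S-S_H)\rho,(S-S_H)\sigma)$ then yields \eqref{eq:V1}.
\end{proof}

\subsection{Averaging across a level set}
Averaging over a cell $T\in\T_U$ does not commute with truncation at a level
$t$. The defect is
\begin{equation}\label{eq:gamma}
\gamma_T(z,t)=\int_T\big[(z-t)^+-(\Pi z-t)^+\big]
=\min\Big\{\int_T(z-t)^+,\ \int_T(z-t)^-\Big\}.
\end{equation}
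The second equality follows by distinguishing the two signs of $\int_T(z-t)$.

For $j\in\mathbb Z^d$ let $D_j$ be the cube with center $Hj$ and side $4H$.
Assign each cell to one cube that contains it, and let $A_j$ be the union of the
cells assigned to $D_j$. Discard the cubes with $A_j=\emptyset$. The remaining
cubes have bounded overlap and bounded total measure. Write $w_j$ for the mean
of a function $w$ over $D_j$. We use Poincar\'e's inequality in the two forms
\begin{equation}\label{eq:poincare}
\|w-w_j\|_{D_j}\le CH\|\nabla w\|_{D_j},\qquad
\|v\|_{D_j}\le CH\|\nabla v\|_{D_j},
\end{equation}
where $v$ vanishes on at least half of $D_j$.

\begin{lem}\label{lem:gap}
Let $z=S\rho$ with $\rho\in L^2(\Omega)$, and put
$\Gamma_j(t)=\sum_{T\subset A_j}\gamma_T(z,t)$. For all $t\in\R$ and $w\in V$,
\[
\sum_j\Gamma_j(t)\le C\eta\|\rho\|,\qquad
\sum_j|w_j|\,\Gamma_j(t)\le C\eta\|\rho\|\,\|w\|_a .
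\]
\end{lem}

\begin{proof}
Let $\|\rho\|=1$. We treat both claims at once, by taking either $w\equiv1$ on
$\R^d$ or $w\in C_c^\infty(\Omega)$ with $\|w\|_a=1$. This suffices by density.

For $s>0$ let $\Theta(r)=\max\{-s,\min\{s,r-t\}\}$. Test the equation for $z$
with $|w|(\Theta(z)-\Theta(0))\in V$. The second factor is bounded by $2s$, so
\begin{equation}\label{eq:flux}
\amin\int_{\{|z-t|<s\}}|w|\,|\nabla z|^2
\le2s\big(\|\rho\|\,\|w\|+\|z\|_a\|w\|_a\big)\le Cs .
\end{equation}

One of the functions $(z-t)^\pm$ vanishes on at least half of $D_j$. Call it
$v_j$, and let $\mu_j(s)=|D_j\cap\{v_j>s\}|$. By \eqref{eq:gamma},
\eqref{eq:poincare} and Chebyshev's inequality,
\begin{equation}\label{eq:mu1}
\Gamma_j(t)\le\int_{D_j}v_j=\int_0^\infty\mu_j(s)\,ds,\qquad
\mu_j(s)\le CH^2s^{-2}\|\nabla z\|_{D_j}^2 .
\end{equation}

We need a second bound for $\mu_j$ that contains the weight $|w|$. Suppose that
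$b=|w_j|>0$ and put $\omega=\min\{1,2|w|/b\}$. Then $\omega^2\le2|w|/b$ and
$|\nabla\omega|\le2|\nabla w|/b$. Where $\omega<1$ we have $|w-w_j|>b/2$, so
this part of $D_j$ has measure at most $CH^2b^{-2}\|\nabla w\|_{D_j}^2$. The
function $\omega\min\{v_j,s\}$ vanishes on half of $D_j$ and equals $s$ on
$\{v_j>s,\ \omega=1\}$. Applying \eqref{eq:poincare} to it, we obtain
\[
\mu_j(s)\le CH^2\Big(\frac{I_j(s)}{b\,s^2}
+\frac{\|\nabla w\|_{D_j}^2}{b^2}\Big),\qquad
I_j(s)=\int_{D_j\cap\{|z-t|<s\}}|w|\,|\nabla z|^2 .
\]
Taking the smaller of this bound and \eqref{eq:mu1} gives
\[
b\,\mu_j(s)\le CH^2\Big(\frac{I_j(s)}{s^2}+
\min\Big\{\frac{\|\nabla w\|_{D_j}^2}{b},\
\frac{b\,\|\nabla z\|_{D_j}^2}{s^2}\Big\}\Big).
\]
The integral of the minimum over $s\in(0,\infty)$ equals
$2\|\nabla w\|_{D_j}\|\nabla z\|_{D_j}$, and these numbers have a bounded sum.
By \eqref{eq:flux}, $\sum_jI_j(s)\le Cs$. Hence
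\[
\sum_j|w_j|\int_{H^2}^{H^{-2}}\mu_j(s)\,ds
\le CH^2\Big(\int_{H^2}^{H^{-2}}\frac{ds}s+1\Big)\le C\eta .
\]
The range $s<H^2$ contributes at most $H^2\sum_j|w_j||D_j|\le CH^2$. For
$s>H^{-2}$ we use \eqref{eq:mu1} and $|w_j|\le CH^{-d/2}\le CH^{-2}$. This range
contributes at most $CH^2\sum_j\|\nabla z\|_{D_j}^2\le CH^2$.
\end{proof}

\begin{lem}\label{lem:F}
Let $F$ be Lipschitz with $F'$ of bounded variation. Let $z=S\rho$ and
$e=F(z)-F(\Pi z)$ on $\Omega_U$. Then
\[
\|e\|\le CH\|\rho\|,\qquad \|SBe\|_a\le C\eta\|\rho\|,
\]
where $C$ depends on the Lipschitz constant of $F$ and the variation of $F'$.
\end{lem}

\begin{proof}
The first bound follows from $\|z-\Pi z\|_{A_j}\le\|z-z_j\|_{D_j}$ and
\eqref{eq:poincare}. For the second, write
\[
F(r)=F(0)+F'(-\infty)\,r+\int_\R\big[(r-t)^+-(-t)^+\big]\,dF'(t).
\]
Affine functions commute with averaging, so
$\int_{A_j}e=\int_\R\Gamma_j(t)\,dF'(t)$. For $w\in V$ it follows that
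\[
(e,w)_U=\sum_j\int_{A_j}e\,(w-w_j)+\int_\R\sum_jw_j\Gamma_j(t)\,dF'(t).
\]
The first term is at most $CH\|e\|\,\|\nabla w\|\le CH^2\|\rho\|\,\|w\|_a$. By
Lemma \ref{lem:gap}, the second is at most $C\eta\|\rho\|\,\|w\|_a$. Now apply
\eqref{eq:stab}.
\end{proof}

\section{Convergence Analysis for the Optimal Control Problem}\label{sec:conv}
\subsection{A priori error estimates in the convex case}
Assume (A2) and put $\mathcal D=\|f+Bu\|+\|g'(y)\|$. In this subsection $C$ may
depend on $L_g$, $M_h$ and the variation of $F'$. We compare $u_H$ with the
auxiliary control $\tilde u=F(\Pi p)$, which belongs to $K_H$ by
\eqref{eq:pointwise}. Lemma \ref{lem:F} with $z=p$ gives
\begin{equation}\label{eq:utilde}
\|u-\tilde u\|\le CH\mathcal D,\qquad
\|S_HB(u-\tilde u)\|_a\le\|SB(u-\tilde u)\|_a\le C\eta\mathcal D .
\end{equation}

\begin{lem}\label{lem:close}
Under (A1) and (A2), $\|\tilde u-u_H\|\le C\eta\mathcal D$.
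\end{lem}

\begin{proof}
By \eqref{eq:pointwise}, $\tilde u$ minimizes $h+(p,\cdot)_U$ over $K_H$. The
control $u_H$ minimizes $h+(p_H,\cdot)_U$ over the same set. Strong convexity
therefore gives
\begin{equation}\label{eq:mono}
M_h\|\tilde u-u_H\|^2\le(p_H-p,\tilde u-u_H)_U .
\end{equation}
Let $\tilde y=S_H(f+B\tilde u)$ and $\tilde p=S_Hg'(\tilde y)$. Since $S_H$ is
self-adjoint on $L^2(\Omega)$ and $g$ is convex,
\[
(p_H-\tilde p,\tilde u-u_H)_U=(g'(y_H)-g'(\tilde y),\tilde y-y_H)\le0 .
\]
Thus $M_h\|\tilde u-u_H\|\le\|p-\tilde p\|$. We have
\begin{align*}
y-\tilde y&=(S-S_H)(f+Bu)+S_HB(u-\tilde u),\\
p-\tilde p&=(S-S_H)g'(y)+S_H\big(g'(y)-g'(\tilde y)\big).
\end{align*}
By \eqref{eq:V1} and \eqref{eq:utilde}, the first line gives
$\|y-\tilde y\|\le C\eta\mathcal D$. The second line then gives
$\|p-\tilde p\|\le C\eta\mathcal D$.
\end{proof}

We can now prove the first main result. Its first inequality is \eqref{eq:old}
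without dependence on the contrast. The other two double the order, up to the
logarithm.

\begin{thm}\label{thm:convex}
Assume (A1), (A2) and \eqref{eq:loc}. The solution of \eqref{eq:scheme} and the
postprocessed control $\hat u_H=\mathcal F(p_H)$ satisfy
\begin{align}
\|y-y_H\|_a+\|p-p_H\|_a+\|u-u_H\|&\le CH\,\mathcal D,\label{eq:main0}\\
\|y-y_H\|+\|p-p_H\|+\|u-\hat u_H\|&\le CH^2\ln(1/H)\,\mathcal D.\label{eq:main1}
\end{align}
If $f$ and $g'(y)$ belong to $H^1(\Omega)$, then also
\begin{equation}\label{eq:main2}
\|y-y_H\|_a+\|p-p_H\|_a
\le CH^2\big(\ln(1/H)\,\mathcal D+\|\nabla f\|+\|\nabla g'(y)\|\big).
\end{equation}
The constant depends only on $\Omega$, $\amin$, $L_g$, $M_h$ and the variation
of $F'$.
\end{thm}

\begin{proof}
Write
\[
y-y_H=(S-S_H)(f+Bu)+r_y,\qquad p-p_H=(S-S_H)g'(y)+r_p,
\]
where $r_y=S_HB(u-\tilde u)+S_HB(\tilde u-u_H)$ and $r_p=S_H(g'(y)-g'(y_H))$. By
\eqref{eq:utilde} and Lemma \ref{lem:close}, $\|r_y\|_a\le C\eta\mathcal D$. So
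$\|y-y_H\|\le C\eta\mathcal D$ by \eqref{eq:V1}. This implies
$\|r_p\|_a\le C\eta\mathcal D$, and then $\|p-p_H\|\le C\eta\mathcal D$. Since
$\mathcal F$ is Lipschitz, \eqref{eq:main1} follows.

As $\eta\le H$, the same decompositions and \eqref{eq:V1} bound the first two
terms of \eqref{eq:main0}. The third is bounded by \eqref{eq:utilde} and Lemma
\ref{lem:close}.

On each element, $Bu$ equals either $0$ or $F(p)$. Therefore
$\|Bu-\Pi_\Omega Bu\|\le CH\|\nabla p\|\le CH\mathcal D$. Using \eqref{eq:V2} in
the two decompositions now proves \eqref{eq:main2}.
\end{proof}

\begin{remark}
For $g(y)=\frac12\|y-y_d\|^2$, the condition $g'(y)\in H^1$ means that
$y_d\in H^1$. Only \eqref{eq:main2} uses \eqref{eq:V2}. The other error
estimates of this paper hold for every Galerkin space with property
\eqref{eq:V1}, with constants that depend on the one in \eqref{eq:V1}.
\end{remark}

\subsection{A priori error estimates without convexity}
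Assume (A3). Let $\bar\varphi$ be the convex envelope of $\varphi$ on the
interval $\conv W$, and define
\[
\bar K=\{u\in U:\ u(x)\in\conv W\text{ a.e.}\},\qquad
\bar h(u)=\int_{\Omega_U}\bar\varphi(u).
\]
We recall the elementary properties of the envelope in one variable. It is
continuous, and $\bar\varphi\le\varphi$ on $W$. Each point of $\conv W$ lies in
an interval $[c^-,c^+]$, possibly a single point, such that
\begin{equation}\label{eq:env}
c^\pm\in W,\qquad \bar\varphi(c^\pm)=\varphi(c^\pm),\qquad
\bar\varphi\text{ is affine on }[c^-,c^+].
\end{equation}

We approximate a control $u\in\bar K$ in two stages, neither of which raises its
cost. The first stage makes it piecewise constant. For the average $\Pi u$,
Poincar\'e's inequality gives only $\|SB(u-\Pi u)\|=O(H)$, so we allow mass to
move between cells.

\begin{lem}\label{lem:approx}
For each $u\in\bar K$ there is $v\in\bar K\cap U_H$ such that
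$\bar h(v)\le\bar h(u)$ and $\|SB(u-v)\|\le Cm\eta$.
\end{lem}

\begin{proof}
The set $\mathcal C=\{v\in\bar K\cap U_H:\bar h(v)\le\bar h(u)\}$ is compact and
convex, and it contains $\Pi u$. The function $(v,\rho)\mapsto(u-v,S\rho)_U$ is
continuous and affine in each variable. The minimax theorem \cite{Sion} gives
\[
\min_{v\in\mathcal C}\|SB(u-v)\|
=\sup_{\|\rho\|\le1}\ \min_{v\in\mathcal C}\ (u-v,S\rho)_U .
\]
We may therefore choose $v$ after fixing $z=S\rho$ with $\|\rho\|\le1$.

Number the cells $T_1,T_2,\dots$ so that the values of $\Pi z$ are
nonincreasing. Divide $[0,|\Omega_U|]$ into consecutive closed intervals $L_i$
of lengths $|T_i|$. Let $v|_{T_i}$ be the mean over $L_i$ of the decreasing
rearrangement of $u$. Jensen's inequality shows that $v\in\mathcal C$. Put
$\sigma_s=|\{u>s\}|$, and define $e_s\in U_H$ by
$e_s|_{T_i}=|L_i\cap[0,\sigma_s]|/|L_i|$. Then
\[
u-v=\int_{-m}^m(\one_{\{u>s\}}-e_s)\,ds,\qquad\int_{\Omega_U}e_s=\sigma_s .
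\]
Given $s$, choose $i$ with $\sigma_s\in L_i$ and set $t=\Pi z|_{T_i}$. Then
$e_s=1$ where $\Pi z>t$, and $e_s=0$ where $\Pi z<t$. Consequently
\begin{align*}
(\one_{\{u>s\}}-e_s,z)_U&=(\one_{\{u>s\}},z-t)_U-(e_s,\Pi z-t)_U\\
&\le\int_{\Omega_U}\big[(z-t)^+-(\Pi z-t)^+\big]\le C\eta
\end{align*}
by Lemma \ref{lem:gap}. Integration in $s$ completes the proof.
\end{proof}

The second stage rounds the cell values into $W$.

\begin{lem}\label{lem:round}
For each $v^0\in\bar K\cap U_H$ there is $v\in K_H$ with $h(v)\le\bar h(v^0)$
and
\[
\|SB(v-v^0)\|\le
\begin{cases}CmH^2,&d=3,\\ CmH^2\ln(1/H),&d=2.\end{cases}
\]
\end{lem}

\begin{proof}
For each cell choose an interval $[c_T^-,c_T^+]$ as in \eqref{eq:env} that
contains $v^0|_T$. Let $Q\subset U_H$ be the product of these intervals. The
functional $\bar h$ is affine on $Q$. The vertices of $Q$ belong to $K_H$, and
$\bar h=h$ there. Call a cell $T$ \emph{free} for $v\in Q$ if
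$c_T^-<v|_T<c_T^+$.

Put $\beta=H$ if $d=3$, and $\beta=H\ell^{1/2}$ if $d=2$. We claim that
\begin{equation}\label{eq:cell}
\|SB\one_T\|_a^2\le C_0\beta^2|T|,\qquad C_0=C_0(\Omega,\amin).
\end{equation}
Indeed, $\int_Tw\le|T|^{1-1/q}\|w\|_{L^q}$ for $w\in V$, and $|T|\le H^d$. If
$d=3$, take $q=6$ and apply Sobolev's inequality. If $d=2$, take $q=2+\ell$ and
apply the standard bound $\|w\|_{L^q}\le C\sqrt q\,\|\nabla w\|$.

Starting from $k=0$, we repeat the following steps as long as $v^k\in Q$ has
$n=n_k\ge8$ free cells.

\smallskip
\textbf{STEP 1.} Let $X$ be the span of the indicator functions of the free
cells, with the $L^2$ product. By \eqref{eq:cell}, the quadratic form
$\xi\mapsto\|SB\xi\|_a^2$ on $X$ has trace at most $C_0n\beta^2$. So at most
$n/8$ of its eigenvalues exceed $8C_0\beta^2$. Also cover $\Omega$ by at most
$n/8$ nonoverlapping cubes of side at most $Cn^{-1/d}$.

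\smallskip
\textbf{STEP 2.} Let $X_0$ consist of the $\xi\in X$ with three properties:
$\xi$ is orthogonal to the eigenvectors of those large eigenvalues; $SB\xi$ has
mean zero on each of those cubes; and the linear part of $\bar h|_Q$ vanishes at
$\xi$. Then $\dim X_0\ge n-n/4-1\ge n/2$. Poincar\'e's inequality on the cubes
and the eigenvalue bound give
\begin{equation}\label{eq:X0}
\|SB\xi\|\le Cn^{-1/d}\|SB\xi\|_a\le Cn^{-1/d}\beta\|\xi\|,\qquad\xi\in X_0 .
\end{equation}

\textbf{STEP 3.} Let $\xi^k$ be a vertex of the polytope
$\{\xi\in X_0:v^k+\xi\in Q\}$ that minimizes the linear function
$\xi\mapsto(SB(v^k-v^0),SB\xi)$. Set $v^{k+1}=v^k+\xi^k$.

\smallskip
At a vertex, at least $\dim X_0$ of the free cells reach an endpoint, since
otherwise one could move in two opposite directions inside the polytope. Thus
$n_{k+1}\le n_k/2$. Moreover $\bar h(v^{k+1})=\bar h(v^k)$, and
$\|\xi^k\|^2\le Cm^2\min\{1,x_k\}$ with $x_k=n_kH^d$. The polytope contains $0$,
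so the minimum in STEP 3 is nonpositive. Expanding the square and using
\eqref{eq:X0}, we get
\[
\|SB(v^{k+1}-v^0)\|^2\le\|SB(v^k-v^0)\|^2
+Cm^2\beta^2H^2\min\{x_k^{-2/d},\,x_k^{1-2/d}\}.
\]
Here $x_{k+1}\le x_k/2$ and $x_k\ge H^d$. The sum of the minima over $k$ is
therefore at most $C$ if $d=3$, and at most $C\ell$ if $d=2$. So the last
iterate satisfies the stated bound.

Fewer than eight free cells remain. Move each of their values to an endpoint at
which $\bar\varphi$ is not larger. By \eqref{eq:cell}, this changes the state by
at most $Cm\beta H^{d/2}$ in $L^2$, which is within the stated bound. The result
is a vertex of $Q$.
\end{proof}

Lemmas \ref{lem:approx} and \ref{lem:round} lead to the second main result. The
infimum in \eqref{eq:ocp} need not be attained, so states are compared with
those of the relaxed problem
\begin{equation}\label{eq:relaxed}
\min_{u\in\bar K}\ g(S(f+Bu))+\bar h(u).
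\end{equation}

\begin{thm}\label{thm:general}
Assume (A1), (A3) and \eqref{eq:loc}. Let $J^*=\inf_KJ$, and let $u_H$ be any
solution of \eqref{eq:scheme}. Then
\begin{equation}\label{eq:value}
|J_H(u_H)-J^*|+|J(u_H)-J^*|\le CH^2\ln(1/H).
\end{equation}
Suppose in addition that $g'$ is Lipschitz and that $g-\frac{M_g}2\|\cdot\|^2$
is convex for some $M_g>0$. Let $u$ solve \eqref{eq:relaxed}, and let
$y=S(f+Bu)$ and $p=Sg'(y)$. Then
\begin{equation}\label{eq:state}
\|y-y_H\|+\|p-p_H\|_a+\|y-y_H\|_a^2\le C\Big(\eta+\sqrt{\eta\,\|g'(y)\|}\Big).
\end{equation}
The constants depend only on $\Omega$, $\amin$, $m$, $\|f\|$ and $g$. In
particular they do not depend on $\varphi$, and they depend on $W$ only through
$m$.
\end{thm}

\begin{proof}
The continuous and discrete states of all controls in $\bar K$ lie in a fixed
ball of $L^2(\Omega)$, on which $g$ is Lipschitz. By \eqref{eq:V1},
$|J-J_H|\le CH^2$ on $K$. For each $u\in\bar K$, Lemmas \ref{lem:approx} and
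\ref{lem:round} and \eqref{eq:V1} provide $v\in K_H$ with
\begin{equation}\label{eq:competitor}
h(v)\le\bar h(u),\qquad\|S(f+Bu)-S_H(f+Bv)\|\le C\eta .
\end{equation}
If $u\in K$, then $\bar h(u)\le h(u)$, and so
$J_H(u_H)\le J_H(v)\le J(u)+C\eta$. Taking the infimum over $u$, we obtain
\[
J^*\le J(u_H)\le J_H(u_H)+CH^2\le J^*+C\eta .
\]
This proves \eqref{eq:value}.

Now let $u$ solve \eqref{eq:relaxed}; it exists because the problem is convex
and $\bar K$ is bounded. Put $G=\|g'(y)\|$, so that $G\le C$. By
\eqref{eq:competitor} and the Lipschitz continuity of $g'$,
\[
J_H(u_H)\le g(y)+\bar h(u)+C(\eta G+\eta^2).
\]
By \eqref{eq:V1}, $(g'(y),y_H-y)\ge(p,u_H-u)_U-CH^2G$. The optimality of $u$
gives $\bar h(u_H)+(p,u_H-u)_U\ge\bar h(u)$. Hence
\begin{align*}
J_H(u_H)&\ge g(y)+(g'(y),y_H-y)+\tfrac{M_g}2\|y-y_H\|^2+\bar h(u_H)\\
&\ge g(y)+\bar h(u)+\tfrac{M_g}2\|y-y_H\|^2-CH^2G .
\end{align*}
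The two bounds on $J_H(u_H)$ yield the estimate for $\|y-y_H\|$. The estimate
for the co-state follows from $\|p-p_H\|_a\le C(HG+\|y-y_H\|)$. Finally,
$y-y_H=SB(u-u_H)+(S-S_H)(f+Bu_H)$, and
\[
\|SB(u-u_H)\|_a^2\le\|u-u_H\|\,\|SB(u-u_H)\|\le C(\|y-y_H\|+H^2).
\]
Together with \eqref{eq:V1}, this gives the estimate for $\|y-y_H\|_a^2$.
\end{proof}

\begin{remark}
If $g$ is convex, the accuracy \eqref{eq:value} can be reached without solving
an integer program. Minimize $g(S_H(f+Bv))+\bar h(v)$ over the convex set
$\bar K\cap U_H$. The minimum is at most $J_H(u_H)$. Then round the minimizer as
in Lemma \ref{lem:round}, which takes at most $\log_2\#\T_U$ eigenvalue problems
and linear programs. The resulting $v\in K_H$ satisfies $J(v)\le J^*+C\eta$.
\end{remark}

\section{A High Contrast Example}\label{sec:example}
Let $\Omega=\Omega_U=(-3,3)^d$. Divide $\Omega$ into cubes of side
$\varepsilon=6/M$ with $M$ odd, so that their centers lie in
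$\varepsilon\mathbb Z^d$. Split each cube in the standard way into $d!$
simplices that share its main diagonal. We use this mesh for both the state and
the control, so $H=\sqrt d\,\varepsilon$. Let $\Omega^+=\Omega\cap\{x_d>0\}$.

Fix $\rho\in C_c^\infty(\Omega)$, odd in $x_d$, whose restriction to $\Omega^+$
is nonnegative, has integral $1$, and is supported in
$\{|x|_\infty<1,\ x_d>1/2\}$. We surround this source by nested conducting
shells, whose number is of order $\ln(1/H)$. The same unit flux crosses every
shell, and each shell produces a defect of order $H^2$ on its own part of the
plane $x_d=0$.

\begin{lem}\label{lem:example}
For every sufficiently small $H$ as above, there is a scalar coefficient $a$
with two values $1$ and $\kappa>1$, equal to $1$ outside $[-2,2]^d$, such that
$z=S\rho$ satisfies
\[
\sum_{T\subset[-1,1]^d}\gamma_T(z,0)\ge c\,\eta .
\]
\end{lem}

\begin{proof}
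\emph{The shells.} Let $n$ be the largest integer with
$2^n\le\varepsilon^{-1/2}/6$, and let $\Psi(r)=\sqrt r+r^2$. For $0\le k\le n$
put
\[
b_k(x_1)=\varepsilon\Psi\big(2^k(|x_1|+\varepsilon)\big),\qquad r_k=2-k/n,\qquad
R_k=\{|x|_\infty<r_k,\ x_d>b_k(x_1)\}.
\]
We have $\Psi(2r)\ge\sqrt2\,\Psi(r)$, $r\Psi'(r)\le2\Psi(r)$ and
$\int_0^\infty dr/\Psi<\infty$. For $|x_1|\le2$ it follows that
\begin{equation}\label{eq:b}
0<b_k\le\tfrac12,\qquad |b_k'|\le C,\qquad b_k-b_{k-1}\ge c\,b_k\ \ (k\ge1),
\qquad\int_{-2}^2\frac{dx_1}{b_k}\le\frac C{2^k\varepsilon}.
\end{equation}
The sets $R_k$ decrease with $k$, and $R_n$ contains the support of
$\rho|_{\Omega^+}$. For $1\le k\le n$ let
\[
\psi_k=\min\Big\{\frac{x_d-b_{k-1}}{b_k-b_{k-1}},\ n(r_{k-1}-|x|_\infty)\Big\},
\]
so that $\{\psi_k>0\}=R_{k-1}$ and $\{\psi_k>1\}=R_k$. Define the shell
$E_k=\{\frac12<\psi_k<1\}$ and the gap $G_k=\{0<\psi_k<\frac12\}$. Each shell is
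connected: it consists of a curved bottom layer and a flat top layer, joined by
side walls. For $k\ge2$ the gap $G_k$ separates $E_{k-1}$ from $E_k$. Set
$a=\kappa$ on the shells and on their mirror images in the plane $x_d=0$, and
set $a=1$ elsewhere.

Let $\theta_k=\min\{1,2\psi_k^+\}$. Its gradient vanishes outside $G_k$. Where
the first entry of $\psi_k$ is the smaller one, $G_k$ lies in a strip of height
$b_k-b_{k-1}$, and $|\nabla\theta_k|\le C/(b_k-b_{k-1})$. The rest of $G_k$ has
measure at most $C/n$, and there $|\nabla\theta_k|\le2n$. By \eqref{eq:b},
\begin{equation}\label{eq:theta}
\|\nabla\theta_k\|^2\le\frac C{2^k\varepsilon}+Cn\le\frac C{2^k\varepsilon}.
\end{equation}

\emph{The limit $\kappa\to\infty$.} The solution $z^\kappa=S\rho$ is odd in
$x_d$, so it solves the Dirichlet problem in $\Omega^+$ and is nonnegative
there. It is bounded in $H^1$, and
$\kappa\int_{E_k}|\nabla z^\kappa|^2\le C$. Let $V_\infty$ be the space of
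functions in $H^1_0(\Omega^+)$ that are constant on each shell. Every weak limit
point $\zeta$ of $z^\kappa|_{\Omega^+}$ lies in $V_\infty$ and satisfies
\begin{equation}\label{eq:limit}
\int_{\Omega^+}\nabla\zeta\cdot\nabla w=\int_{\Omega^+}\rho w
\qquad\text{for all }w\in V_\infty .
\end{equation}
This determines $\zeta\ge0$ uniquely. Extend $\zeta$ oddly; then
$z^\kappa\to\zeta$ in $L^2(\Omega)$. Since $\gamma_T(\cdot,0)$ is continuous on
$L^2$, it suffices to prove the lower bound for $\zeta$ and then take $\kappa$
large.

Let $\zeta_k\ge0$ be the value of $\zeta$ on $E_k$. Fix $k\ge2$ and put
$\delta=\zeta_k-\zeta_{k-1}$. Consider the function that equals
$\zeta-\zeta_{k-1}$ on $G_k$, equals $\delta$ on $\{\psi_k\ge\frac12\}$, and
vanishes elsewhere. It belongs to $V_\infty$, and inserting it in
\eqref{eq:limit} gives $\|\nabla\zeta\|_{G_k}^2=\delta$. Inserting
$\theta_k\in V_\infty$ gives
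\[
1=\int_{G_k}\nabla\zeta\cdot\nabla\theta_k\le\sqrt\delta\,\|\nabla\theta_k\| .
\]
So $\zeta_k\ge\delta\ge c\,2^k\varepsilon$ by \eqref{eq:theta}. The function
$(\zeta-\zeta_k)^-\one_{\{\psi_k>1/2\}}$ also belongs to $V_\infty$. Inserting
it in \eqref{eq:limit} shows that it vanishes, because $\rho\ge0$ on $\Omega^+$.
Therefore
\begin{equation}\label{eq:lower}
\zeta\ge c\,2^k\varepsilon\quad\text{on }R_k,\qquad2\le k\le n .
\end{equation}

\emph{The defect.} Consider a mesh cube in $(-1,1)^d$ whose center has last
coordinate $0$ and first coordinate $i\varepsilon\in[\sqrt\varepsilon,1/256]$.
Let $k$ be the largest integer with $2^ki\varepsilon\le1/64$; then
$2\le k\le n$. On this cube $2^k(|x_1|+\varepsilon)\le1/32$, and hence
$b_k<\varepsilon/4$. By \eqref{eq:lower}, $\zeta\ge c/i$ on the part of the cube
where $x_d>\varepsilon/4$, and $\zeta\le-c/i$ where $x_d<-\varepsilon/4$. Each
simplex $T$ of the cube has both ends of the main diagonal as vertices, so at
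least the fraction $4^{-d}$ of its volume lies in each of these parts. By
\eqref{eq:gamma}, $\gamma_T(\zeta,0)\ge c\,\varepsilon^d/i$. For each $i$ there
are at least $c\,\varepsilon^{2-d}$ such cubes. For small $H$ their total
contribution is at least
\[
c\,\varepsilon^2\sum_{\varepsilon^{-1/2}\le i\le1/(256\varepsilon)}\frac1i
\ \ge\ c\,\eta .\qedhere
\]
\end{proof}

\begin{thm}\label{thm:sharp}
Take the mesh and the coefficient of Lemma \ref{lem:example}, let $f=0$, and
assume \eqref{eq:loc}. For sufficiently small $H$ the following hold, with
constants independent of $H$.
\begin{enumerate}
\item[(i)] Let $K=\{u\ge0\}$ and $h(u)=\frac12\|u\|^2$. There is a target $y_d$
with $\|y_d\|_1\le C$ such that, for $g(y)=\frac12\|y-y_d\|^2$,
\[
\mathcal D+\|\nabla g'(y)\|\le C\qquad\text{and}\qquad
\|y-y_H\|\ge cH^2\ln(1/H).
\]
\item[(ii)] Let $W=\{0,1\}$, $\varphi=0$ and $g(y)=-(\rho,y)$. Then
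$J(v)-J^*\ge cH^2\ln(1/H)$ for every $v\in K_H$.
\end{enumerate}
Thus the order in \eqref{eq:main1}, \eqref{eq:main2} and \eqref{eq:value} cannot
be improved with constants independent of $\amax$.
\end{thm}

\begin{proof}
(i) Put $z=S\rho$, $u=z^+$, $y=Su$ and $y_d=y+\rho$. Then $g'(y)=-\rho$, $p=-z$
and $u=\mathcal F(p)$. So $u$ is the optimal control, and the upper bounds
follow from \eqref{eq:stab}. The auxiliary control is $\tilde u=(\Pi z)^+$.

Fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $[-2,2]^d$.
By Lemma \ref{lem:example}, \eqref{eq:utilde} and $\gamma_T\ge0$,
\[
(\chi,u-\tilde u)=\sum_T\Pi\chi|_T\,\gamma_T(z,0)+(\chi-\Pi\chi,u-\tilde u)
\ge c\eta-CH^2 .
\]
Since $a=1$ wherever $\nabla\chi\ne0$, we have $\chi=S(-\Delta\chi)$. Also
$\|u_H\|\le C$ by \eqref{eq:main0}. Hence, by \eqref{eq:V1},
\[
(\chi,u-u_H)=(-\Delta\chi,\,y-Su_H)\le C(\|y-y_H\|+H^2).
\]
By \eqref{eq:mono} and \eqref{eq:V1},
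$\|u_H-\tilde u\|\le\|p-p_H\|\le C(\|y-y_H\|+H^2)$. The three inequalities give
$c\eta\le C(\|y-y_H\|+H^2)$, which proves (i) for small $H$.

(ii) Here $J(v)=-(z,v)$, so $J^*=-\int_\Omega z^+$. For $v\in K_H$ we have
$J(v)=-(\Pi z,v)\ge-\int_\Omega(\Pi z)^+$. Therefore
$J(v)-J^*\ge\sum_T\gamma_T(z,0)\ge c\eta$.
\end{proof}

\section{Conclusions}\label{sec:concl}
Over all coefficients with a given lower ellipticity bound, the GRPS scheme with
piecewise constant controls has worst-case order exactly $H^2\ln(1/H)$ in two
senses. Under (A2) this is the order of the combined error in the state, the
co-state and the postprocessed control. Under (A3), which includes integer
controls, it is the order of the error in the optimal cost.

The lower bounds concern this scheme on a mesh that is not adapted to the
coefficient; they say nothing about other discretizations. We have not shown
that \eqref{eq:state} is sharp, or that the logarithm in Lemma \ref{lem:round}
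is needed for $d=2$. Control densities, costs and bounds that vary in space are
not covered, because Lemma \ref{lem:gap} treats only constant levels $t$.

\end{document}
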